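\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathcal{T}}

\title{On the undecidability of Adversary Robust Consensus\\ through joint-agent interactions with constant delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Whether a network with joint-agent interactions reaches consensus in spite of malicious broadcasting agents can be read off the siphons of its Petri Net. We ask what replaces this finite test when each link has an unknown constant delay, the malicious signals being arbitrary bounded continuous functions. For each choice of delays, we give a necessary and sufficient combinatorial condition for consensus to be reached uniformly over the attacks. With at most two faulty agents it coincides with the siphon test; with three, arbitrarily small delays can destroy consensus. Our main result is that no algorithm decides, from the Petri Net and the number of faults, whether robust consensus survives all constant delays, or all sufficiently small ones. This holds with or without uniformity, even for nets known to be robust in the absence of delays.
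\end{abstract}

\section{Introduction and motivations}
First-order consensus protocols are remarkably insensitive to communication delays. If each agent knows its own current state, bounded delays in the values of its neighbours may slow agreement down, but the usual connectivity conditions still guarantee it \cite{moreau,prosk}.

Adversary Robust Consensus Protocols (ARC-P) were introduced in \cite{leblanc1} to cope with \emph{malicious} agents, which evolve arbitrarily but broadcast one value to all their neighbours; see \cite{leblanc2} for general topologies. Angeli and Manfredi \cite{source} placed them within the much larger class of protocols with joint-agent interactions \cite{joint}, where an agent responds to a group only if all its members pull in the same direction. They showed that robustness is certified by a finite condition on the controlled siphons of a Petri Net. Byzantine agents, which may send different values to different neighbours, were later treated in the same language \cite{byz}.

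The argument of \cite{source} rests on the fact that a faulty agent cannot be heard high by one siphon and low by another \emph{at the same instant}. Suppose now that each link has a fixed latency. Faulty agents still broadcast, and all neighbours receive exactly the same waveform, only shifted in time. Which Petri Nets remain robust, whatever the latencies?

A small network shows that something changes. Take five faulty agents and two teams of ten healthy ones, the members of each team being labelled by the ten triples of faulty agents. Each healthy agent is influenced by each of its teammates individually. It is also influenced by one group of four: its own triple, together with the agent bearing the same label in the other team. Writing $I\to j$ when the group $I$ influences $j$, we run the protocol
\begin{equation}\label{standard}
\dot x_j=\sum_{I\to j}\Big(\max_{i\in I}\min\{x_i-x_j,0\}+\min_{i\in I}\max\{x_i-x_j,0\}\Big).
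\end{equation}
Without delays, three faulty agents must be high to hold one team up, and three must be low to hold the other down. There are only five, and the criterion of \cite{source} guarantees consensus. Now give the three faulty links of each healthy agent the delays $0,h,2h$, and let all faulty agents broadcast $2\sin(2\pi t/(3h))$. One of the three phases received is always at least $1$, and one is at most $-1$. The teams can therefore rest at $+1$ and $-1$ forever, however small $h>0$ is.

One would expect a refined structural invariant to repair the criterion. We prove that no computable one exists: when the number of faults is part of the input, robustness for all constant delays is undecidable. The input contains no delay values, gains or nonlinearities. It is only a list of groups and a number of faults, and the protocol is the monotone, piecewise linear one in (\ref{standard}).

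The proof has two parts. The first characterizes uniform robust consensus, for any given delays, through a time-dependent version of controlled siphons. The second constructs nets on which every successful attack must spell out a Wang tiling of the plane, even though the attacker chooses the delays and each faulty agent can only be ``high'' or ``low''.

\section{Problem formulation}
Let $V$ be a finite set of agents. We are given a list of interactions $I\to j$, with $j\in V$ and $\emptyset\ne I\subset V\setminus\{j\}$, and call $I$ a \emph{group of $j$}. At $x\in\R^V$, this group is \emph{above} $j$ if $x_i>x_j$ for all $i\in I$, and \emph{below} $j$ if $x_i<x_j$ for all $i\in I$.

\begin{definition}\label{realization}
A locally Lipschitz map $f:\R^V\to\R^V$ \emph{realizes} the interactions if, for all $j$ and $x$:
\begin{itemize}
\item when no group of $j$ is above $j$, $f_j(x)\le0$, with strict inequality if some group of $j$ is below $j$;
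\item when no group of $j$ is below $j$, $f_j(x)\ge0$, with strict inequality if some group of $j$ is above $j$.
\end{itemize}
\end{definition}
Protocol (\ref{standard}) is a realization, and remains one if its terms are given arbitrary positive weights.

Partition $V$ into a set $F$ of faulty agents and a non-empty set $H$ of healthy ones. Let $\tau_{ij}\ge0$ be the constant delay from $i$ to $j$, with $\tau_{jj}=0$, and let $\bar\tau$ be the largest delay. Healthy agents obey
\begin{equation}\label{delayed}
\dot x_j(t)=f_j\big(y^j(t)\big),\qquad y^j(t):=\big(x_i(t-\tau_{ij})\big)_{i\in V},\qquad j\in H,\ t\ge0.
\end{equation}
Their history on $[-\bar\tau,0]$ is any continuous function. As in \cite{source}, the input $x_F$ is any bounded continuous function, here defined on $[-\bar\tau,\infty)$. No bound is placed on its rate of change.

\begin{definition}
The network achieves \emph{robust consensus} for $(F,\tau)$ if, for every history and input, the solution exists for all $t\ge0$ and all healthy states tend to a common finite limit. It achieves \emph{uniform robust consensus} if, in addition, for all $\rho,\varepsilon>0$ there is $T$ such that
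\[ \max_{j\in H}x_j(t)-\min_{j\in H}x_j(t)\le\varepsilon\qquad\text{for all }t\ge T, \]
whenever history and input take values in $[-\rho,\rho]$.
\end{definition}

Only the delays $\tau_{kj}$ with $k\in F$ and $j\in H$ will matter. Let $\Gamma(\tau)$ be the additive subgroup of $\R$ that they generate. We call $\tau$ \emph{commensurate} if they all belong to $h\Z$ for some $h>0$, and \emph{generic} if they are linearly independent over $\mathbb{Q}$. Lebesgue almost every $\tau$ is generic.

\section{Relevant Petri Net and tiling background}
The Petri Net $N$ of the interactions has a place for each agent and, for each $I\to j$, a transition with input places $I$ and output place $j$. The following notions come from \cite{joint,source}.

A non-empty set $S\subset V$ is a \emph{siphon} if every group of every member of $S$ meets $S$. For $F'\subset F$, a non-empty set $S\subset H$ is a \emph{controlled siphon with switch $F'$} if every such group meets $S\cup F'$. The net is \emph{robustly consensuable} for $F$ if $H$ is a siphon and no two disjoint controlled siphons have disjoint switches.

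With delays, a faulty agent can divide its time between two switches. This suggests the next definition.

\begin{definition}\label{schedule}
Let $S_+,S_-\subset H$ be disjoint and non-empty. A \emph{schedule} for this pair is a family of functions $w_k:\Gamma(\tau)\to\{+1,-1\}$, $k\in F$, with the following property at every $t\in\Gamma(\tau)$. For each sign $\sigma$, each $j\in S_\sigma$ and each $I\to j$ with $I\cap S_\sigma=\emptyset$,
\begin{equation}\label{block}
w_k(t-\tau_{kj})=\sigma\quad\text{for some }k\in I\cap F.
\end{equation}
We say that $(F,\tau)$ \emph{admits a schedule} if some pair $S_+,S_-$ has one.
\end{definition}
A constant schedule is a partition of $F$ into switches for $S_+$ and $S_-$. Thus, when $H$ is a siphon, robust consensuability says exactly that $(F,0)$ admits no schedule.

We also need two facts about tilings. A \emph{Wang tile set} $\T$ is a finite non-empty set of unit squares with coloured sides. A \emph{tiling} is a map $\Z^2\to\T$ under which adjacent sides have equal colours. It is \emph{periodic} if it has periods $(p,0)$ and $(0,p)$ for some $p\ge1$.
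\begin{itemize}
\item Berger \cite{berger}: some tile sets admit a tiling but no periodic tiling.
\item Gurevich and Koryakov \cite{gk}: no algorithm that halts on all tile sets accepts those with no tiling and rejects those with a periodic tiling.
\end{itemize}

\section{Main results and proofs}
The first result removes the dynamics from the problem.

\begin{theo}\label{criterion}
For any realization of $N$, uniform robust consensus holds for $(F,\tau)$ if and only if $H$ is a siphon and $(F,\tau)$ admits no schedule. If $\tau$ is commensurate, robust consensus and uniform robust consensus are equivalent.
\end{theo}

\begin{coro}\label{generic}
If uniform robust consensus holds for $(F,\tau')$ with one generic $\tau'$, then it holds for $(F,\tau)$ with every $\tau$. In particular, its delay margin is either zero or infinite.
\end{coro}

The second result shows how complicated schedules can be.

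\begin{theo}\label{main}
From any Wang tile set $\T$ one can compute a Petri Net $N$, an integer $q$ and a set $K$ of $q$ agents such that $N$ is robustly consensuable for every $F$ with $|F|\le q$, and the following hold for every realization of $N$.
\begin{enumerate}
\item[(i)] If $\T$ has no tiling, uniform robust consensus holds for all $|F|\le q$ and all $\tau$.
\item[(ii)] If $\T$ has a periodic tiling, there are integer delays $\tau$ such that robust consensus fails for $(K,h\tau)$ for every $h>0$.
\item[(iii)] If $\T$ has a tiling but no periodic one, uniform robust consensus holds for all $|F|\le q$ and all commensurate $\tau$, yet uniform robust consensus fails for $(K,\tau)$ with every generic $\tau$.
\end{enumerate}
\end{theo}

\begin{coro}\label{undec}
No algorithm decides, given $q$ and a net that is robustly consensuable for all $|F|\le q$, whether protocol (\ref{standard}) achieves robust consensus for all $|F|\le q$ and all constant delays. The same is true if uniformity is required, if only sufficiently small delays are considered, or if $F$ is a single set given in the input.
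\end{coro}

Indeed, each of these questions has answer ``yes'' in case (i) and ``no'' in case (ii), so an algorithm would contradict \cite{gk}. By \cite{berger}, case (iii) also occurs: there is a net for which testing all rational delays reveals nothing wrong, although uniform robust consensus fails for almost all delays.

\subsection*{From trajectories to schedules}
Let $M(t)$ and $m(t)$ be the maximum and minimum of $x_j(s)$ over $j\in H$ and $s\in[t-\bar\tau,t]$. We begin with a delayed form of the invariance lemma of \cite{source}.

\begin{lemma}\label{inv}
Let $H$ be a siphon and let history and input take values in $[-\rho,\rho]$. Then $M$ is non-increasing, $m$ is non-decreasing, the solution is global, and
\begin{equation}\label{lip}
-L\big(x_j(t)-m(t)\big)\le\dot x_j(t)\le L\big(M(t)-x_j(t)\big),\qquad j\in H,
\end{equation}
where $L$ is a Lipschitz constant of $f$ on $[-\rho,\rho]^V$.
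\end{lemma}
\begin{proof}
Replace the $j$-th entry of $y^j(t)$ by $M(t)$. Each group of $j$ has a healthy member, so none is now above $j$, and $f_j\le0$ at the modified vector. In particular $\dot x_j(t)\le0$ whenever $x_j(t)=M(t)$. The upper right Dini derivative of the continuous function $M$ is therefore non-positive. The argument for $m$ is symmetric. The solution thus stays in $[-\rho,\rho]$ and is global. Comparing $y^j(t)$ with the modified vectors gives (\ref{lip}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{criterion}]
\emph{Sufficiency.} Suppose that $H$ is a siphon and that there is no schedule. By Lemma \ref{inv}, it is enough to show that $M(t)-m(t)\to0$ uniformly over data bounded by $\rho$.

Otherwise there are $\varepsilon>0$ and solutions $x^n$, with data bounded by $\rho$, such that $M^n-m^n\ge\varepsilon$ on $[0,2n^2]$. On some subinterval of length $2n$, this difference decreases by at most $2\rho/n$. Shift time so that the subinterval is $[-n,n]$. By the Arzel\`a--Ascoli theorem, along a subsequence, $x_H^n$ converges locally uniformly on $\R$ to a function $z$, while $M^n$ and $m^n$ converge to constants $M_*>m_*$. The entries of $z$ lie in $[m_*,M_*]$, and both extremes are attained in every closed window of length $\bar\tau$.

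Passing to the limit in (\ref{lip}) yields
\[ M_*-z_j(t')\ge e^{-L(t'-t)}\big(M_*-z_j(t)\big),\qquad t'\ge t. \]
Hence $\{j:z_j(t)=M_*\}$ can only shrink with $t$. It is non-empty at arbitrarily late times, so it equals a fixed non-empty set $S_+$ from some time $t_0$ on. Enlarging $t_0$, the same holds at $m_*$ with a set $S_-$, which is disjoint from $S_+$.

This pair has no schedule. By compactness of $\{\pm1\}^{F\times\Gamma(\tau)}$, there is a finite set $D\subset\Gamma(\tau)$ such that every family $w$ violates (\ref{block}) at some point of $D$. Choose $s_0$ with $s_0+\min D-\bar\tau\ge t_0$. Then choose $0<\eta\le(M_*-m_*)/2$ so that
\[ z_i\le M_*-\eta\quad(i\in H\setminus S_+),\qquad z_i\ge m_*+\eta\quad(i\in H\setminus S_-) \]
on the interval $[t_0,s_0+\max D+1]$.

Let $\tilde y^{j,n}(t)$ have healthy entries $z_i(t-\tau_{ij})$ and faulty entries $x^n_k(t-\tau_{kj})$. Since $H$ is a siphon,
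\[ \sigma f_j\big(\tilde y^{j,n}(t)\big)\le0\qquad\text{for } j\in S_\sigma,\ t\ge t_0. \]
For large $n$ and $s\in[s_0,s_0+1]$, put $w_k(\gamma)=+1$ if $x_k^n(s+\gamma)$ is defined and at least $(M_*+m_*)/2$, and $w_k(\gamma)=-1$ otherwise. This family violates (\ref{block}) for some $\gamma\in D$, $\sigma$, $j\in S_\sigma$ and $I\to j$. If $\sigma=+1$, all entries of $\tilde y^{j,n}(s+\gamma)$ indexed by $I$ are at most $M_*-\eta$, while the $j$-th equals $M_*$. The case $\sigma=-1$ is symmetric.

Vectors of this kind, with healthy entries in $[m_*,M_*]$ and faulty entries in $[-\rho,\rho]$, form finitely many compact sets on which $\sigma f_j<0$. There is thus $c>0$, independent of $n$ and $s$, such that
\[ \sum_{\gamma\in D}\ \sum_{\sigma=\pm1}\ \sum_{j\in S_\sigma}\sigma f_j\big(\tilde y^{j,n}(s+\gamma)\big)\le-c. \]
Each term differs from $\sigma\dot x_j^n(s+\gamma)$ by $o(1)$, uniformly in $s$. Its integral over $[s_0,s_0+1]$ therefore tends to $\sigma\big(z_j(s_0+\gamma+1)-z_j(s_0+\gamma)\big)=0$, a contradiction.

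\medskip
\emph{Necessity of the siphon condition.} Suppose $I\to j$ with $I\subset F$ and $j\in H$. Let all faulty agents move periodically between $0$ and $1$, resting at each value for longer than $\bar\tau+1$. If the healthy states converged to $c$, one resting value would differ from $c$. By Definition \ref{realization}, $\dot x_j$ would then have constant sign and be bounded away from zero on infinitely many unit intervals. So robust consensus fails.

\medskip
\emph{Necessity of the absence of schedules.} Let $H$ be a siphon and $w$ a schedule for $S_+,S_-$. Take the constant history equal to $\sigma$ on $S_\sigma$ and to $0$ elsewhere, and an input with values in $[-1,1]$. Call $t\ge0$ \emph{good} if all the requirements (\ref{block}) hold at $t$ with $x_k$ in place of $w_k$, and \emph{bad} otherwise. If $C$ bounds all $|f_j|$ on $[-1,1]^V$, then
\begin{equation}\label{drift}
\sigma x_j(t)\ge1-C\,\mathrm{meas}\{s\in[0,t]:s\text{ is bad}\},\qquad j\in S_\sigma.
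\end{equation}
To see this, let $\mu(t)\le1$ be the minimum of $x_j(s)$ over $j\in S_+$ and $s\le t$. At a good time, an agent $j\in S_+$ with $x_j(t)=\mu(t)$ has no group below it in $y^j(t)$, so $\dot x_j(t)\ge0$. The Lipschitz function $\mu$ thus has lower right Dini derivative at least $0$ at good times, and at least $-C$ at all times. This proves (\ref{drift}) for $S_+$, and $S_-$ is symmetric.

If $\tau$ is commensurate, we may assume that $w$ is defined on $h\Z$ (extending it as a constant if $\Gamma(\tau)=\{0\}$). The step functions $w_k(h\lfloor t/h\rfloor)$ make every time good. They can be made continuous by changes on a set of arbitrarily small total measure. By (\ref{drift}), $S_+$ and $S_-$ then stay at distance at least $1$ forever, so robust consensus fails.

For the remaining $\tau$ we build an explicit Rokhlin tower. Let $\gamma_1,\dots,\gamma_d$ be a $\Z$-basis of $\Gamma(\tau)$ and put $\phi(v)=\sum_iv_i\gamma_i$. Write $\tau_{kj}=\phi(v^{kj})$, where the integer vectors $v^{kj}$ have entries bounded in modulus by an integer $b$. Fix $T>0$ and a large integer $\beta$. The $\gamma_i$ are rationally independent, so Kronecker's theorem provides $\omega\ge1/T$ with every $\omega\gamma_i$ as close as we wish to $\beta^{-i}$ modulo $1$. We may thus arrange that
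\[ \omega\tau_{kj}\ \text{ is within }\beta^{-d-1}\text{ of }\ \sum_iv_i^{kj}\beta^{-i}\pmod1. \]

Let $a(t)\in\Z^d$ list the first $d$ digits, in base $\beta$, of the fractional part of $\omega t$. Suppose that these digits lie in $[b,\beta-1-b]$ and that the next one lies in $[1,\beta-2]$. No carries then occur, so $a(t-\tau_{kj})=a(t)-v^{kj}$ for all $k,j$. The step functions $x_k(t)=w_k(\phi(a(t)))$ satisfy
\[ x_k(t-\tau_{kj})=w_k\big(\phi(a(t))-\tau_{kj}\big), \]
and $t$ is good. The other times in $[0,T]$ have measure at most $2T(2bd+2)/\beta$. Taking $\beta$ large and making the inputs continuous as before, (\ref{drift}) keeps $S_+$ and $S_-$ at distance at least $1$ up to time $T$. Since $T$ is arbitrary, uniform robust consensus fails.
\end{proof}

\begin{proof}[Proof of Corollary \ref{generic}]
As $\tau'$ is generic, the assignment $\tau'_{kj}\mapsto\tau_{kj}$ extends to a homomorphism $\psi:\Gamma(\tau')\to\Gamma(\tau)$. If $w$ is a schedule for $\tau$, then $w\circ\psi$ is one for $\tau'$. Finally, generic delays can be arbitrarily small.
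\end{proof}

\subsection*{From Boolean conditions to Petri Nets}
From now on we write the values $+1,-1$ of a schedule as $1,0$. A \emph{timing system} consists of a finite set $K$ of variables and a finite list of conditions $\Phi_c\subset\{0,1\}^K$. Each condition is designated as \emph{increasing} (closed upwards) or \emph{decreasing} (closed downwards).

A \emph{solution} on a countable subgroup $\Gamma\subset\R$ consists of offsets $d_{kc}\in\Gamma$ and functions $w_k:\Gamma\to\{0,1\}$ such that
\[ \big(w_k(t-d_{kc})\big)_{k\in K}\in\Phi_c\qquad\text{for all }c\text{ and all }t\in\Gamma. \]
The offsets are part of the solution. Adding a common element of $\Gamma$ makes them non-negative. A solution is \emph{static} if all offsets vanish.

\begin{lemma}\label{net}
From a timing system with $q=|K|\ge1$ variables and conditions of both kinds, one can compute a net whose agents include $K$ and whose groups all have more than $q$ members, such that:
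\begin{enumerate}
\item[(a)] if $|F|\le q$ and $(F,\tau)$ admits a schedule, the system has a solution on $\Gamma(\tau)$;
\item[(b)] if the system has a solution on $\Gamma$, then $(K,\tau)$ admits a schedule for some $\tau$ with entries in $\Gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
An increasing condition can be written as a list of \emph{clauses} $C\subset K$, each required to contain a variable equal to $1$: take the zero sets of the vectors violating it. Likewise, a decreasing condition is a list of clauses each required to contain a $0$.

Create $3q+1$ agents for every condition, called its copies. Let $P$ and $Q$ consist of the copies of the increasing and decreasing conditions respectively, and let $V=K\cup P\cup Q$. With $J$ ranging over sets of $q+1$ agents, take the interactions
\[
\begin{array}{ll}
J\to j, & J\subset P,\ \ j\in(P\cup K)\setminus J,\\[2pt]
C\cup J\to j, & J\subset Q,\ \ j\in P\text{ a copy of a condition with clause }C,
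\end{array}
\]
and the same with $P$ and $Q$ exchanged.

For (b), take non-negative offsets, let $\tau_{kj}=d_{kc}$ for each copy $j$ of $c$, and let all other delays vanish. The solution gives a schedule for $S_+=P$, $S_-=Q$.

For (a), consider a schedule for $S_+,S_-$. By (\ref{block}), an entirely healthy group of a member of $S_\sigma$ must meet $S_\sigma$. Hence, if $S_\sigma$ meets $P\cup K$, it omits at most $q$ healthy agents of $P$. There are at least $2q+1$ such agents, so $S_+$ and $S_-$ cannot both meet $P\cup K$. Similarly, they cannot both meet $Q\cup K$. Exchanging the two sets and complementing $w$ if necessary, we obtain $S_+\subset P$ and $S_-\subset Q$.

At most $2q$ copies of an increasing condition $c$ are outside $S_+$, so we can fix a copy $j\in S_+$. Choose $J\subset Q$ entirely healthy. Applied to $C\cup J\to j$, (\ref{block}) says that for every $t$ and every clause $C$ of $c$, some $k\in C\cap F$ has $w_k(t-\tau_{kj})=1$. Set $d_{kc}=\tau_{kj}$ for $k\in K\cap F$, and treat decreasing conditions symmetrically. Variables in $K\setminus F$ may be given any values and zero offsets.
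\end{proof}

\subsection*{From tilings to Boolean conditions}
The difficulty is that a tile needs many bits, while a solution may shift each bit separately in each condition. We shall encode a tile as the \emph{period} of a pulse train. The next lemma shows that such periods are read consistently, whatever the offsets.

\begin{lemma}\label{rigid}
Let $\Pi$ be a product of distinct odd primes. Consider a $0$--$1$ matrix indexed by $\Z_\Pi\times\Z_\Pi$ in which the support of each row and of each column is a residue class modulo some prime divisor of $\Pi$. Then the prime is the same for all rows and columns.
\end{lemma}
\begin{proof}
Call such residue classes simply classes. Distinct classes that intersect have different primes. By the Chinese remainder theorem, no class properly contains another, and three classes with different primes have a common intersection strictly smaller than each pairwise one.

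Let $G_{\pi,c}$ be the set of rows whose support is $c$ modulo $\pi$. Column $g$ has as support the disjoint union of the sets $G_{\pi,\,g\bmod\pi}$ over all primes $\pi\mid\Pi$.

Suppose two primes $\pi\ne\pi'$ occur among the rows. Fix the residues of $g$ modulo all primes other than $\pi$, in such a way that $G_{\pi',\,g\bmod\pi'}\ne\emptyset$, and let its residue $c$ modulo $\pi$ vary. The resulting columns have supports $E\cup G_{\pi,c}$, where $E\ne\emptyset$ is fixed and disjoint from every $G_{\pi,c}$. One of the sets $G_{\pi,c}$ is non-empty, so all are, since no class properly contains another. We obtain $\pi\ge3$ distinct classes whose pairwise intersections all equal $E$, which is impossible.

All rows thus have one prime, and by symmetry so do all columns. Counting the ones of the matrix in both ways shows that the two primes agree.
\end{proof}

To turn a periodic tiling into a periodic attack, we must also wind it onto a single time axis. For this purpose we let rows slip. Put $\Sigma=\T\times\{0,1\}$ and call the second component a flag. A triple $\big((T_0,b_0),(T_1,b_1),(T_2,b_2)\big)$ is \emph{legal} if:
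\begin{itemize}
\item $T_1$ fits to the right of $T_0$, and $b_1=b_0$;
\item when $b_0=0$, $T_2$ fits above $T_0$;
\item when $b_0=1$, $(T_2,b_2)=(T_1,0)$.
\end{itemize}
A \emph{legal sequence} on a countable subgroup $\Gamma\subset\R$ is a map $\alpha:\Gamma\to\Sigma$ for which there are steps $u,v\in\Gamma$ making $(\alpha(t),\alpha(t+u),\alpha(t+v))$ legal for all $t\in\Gamma$.

\begin{lemma}\label{wind}
A legal sequence exists on some $\Gamma$ if and only if $\T$ has a tiling. One exists on $\Z$ if and only if $\T$ has a periodic tiling, and it can then be taken periodic.
\end{lemma}
\begin{proof}
Given $\alpha$, place $\alpha(mu+nv)$ at $(m,n)\in\Z^2$. Each row is horizontally valid and has a constant flag. A row with flag $1$ is followed by a translate of its tiles with flag $0$. So rows with flag $0$ exist, and above each of them fits a translate of a row with flag $0$. This gives valid strips of every height and, by compactness, a tiling.

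If $\Gamma=\Z$, legality involves a window of bounded length. Repeating the segment between two occurrences of the same sufficiently long block, we may take $\alpha$ periodic. There are then only finitely many rows and translates, all periodic. A tall strip repeats a row, and a periodic tiling follows.

Conversely, a tiling $\theta$ gives the legal sequence $\alpha(m+n\sqrt2)=(\theta(m,n),0)$, with $u=1$ and $v=\sqrt2$. If $\theta$ has periods $(p,0)$ and $(0,p)$, define instead
\[ \alpha\big((p+1)m+n\big)=\begin{cases}(\theta(m,n),0),&0\le n<p,\\ (\theta(m,0),1),&n=p.\end{cases} \]
This is a periodic legal sequence on $\Z$, with $u=p+1$ and $v=1$.
\end{proof}

We now define the timing system of $\T$. Assign distinct odd primes $\pi(\alpha)$ to the symbols $\alpha\in\Sigma$ and let $\Pi$ be their product. A \emph{position} is a pair $\ell=(i,g)$ with $i\in\{0,1,2\}$ and $0\le g<\Pi$. Let $R$ be the set of binary words $r=(r_\ell)$ with the following property: for some legal triple $(\alpha_0,\alpha_1,\alpha_2)$ and for each $i$, the set $\{g:r_{i,g}=1\}$ is a residue class modulo $\pi(\alpha_i)$.

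The variables are $Y$, $Z$, and a pair $A_\ell,B_\ell$ for each position. There are two increasing conditions,
\begin{gather}
\text{there is }r\in R\text{ with }A_\ell\ge r_\ell\text{ and }B_\ell\ge1-r_\ell\text{ for all }\ell,\label{c1}\\
Y+Z\ge1,\label{c2}
\end{gather}
and two separate decreasing conditions for each $\ell$,
\begin{equation}\label{c3}
A_\ell+Y\le1,\qquad B_\ell+Z\le1.
\end{equation}

\begin{lemma}\label{encode}
This system has no static solution. It has a solution on some $\Gamma$ if and only if $\T$ has a tiling, and a solution on $\Z$ if and only if $\T$ has a periodic tiling.
\end{lemma}
\begin{proof}
Suppose there is a solution on $\Gamma$ and fix its offsets. The solutions with these offsets form a non-empty compact translation-invariant subset of $\{0,1\}^{K\times\Gamma}$. As $\Gamma$ is abelian, the Markov--Kakutani theorem gives an invariant probability measure on this set. Let $p_k$ be the mean of $w_k(t)$, which does not depend on $t$.

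Condition (\ref{c1}) implies $A_\ell+B_\ell\ge1$. Taking means,
\[ p_{A_\ell}+p_{B_\ell}\ge1,\qquad p_Y+p_Z\ge1,\qquad p_{A_\ell}+p_Y\le1,\qquad p_{B_\ell}+p_Z\le1. \]
Comparing the sum of the first two with that of the last two, we see that all four are equalities. Since $\Gamma$ is countable, almost every solution satisfies the four corresponding pointwise inequalities, each with its own offsets, with equality for all $\ell$ and $t$.

Fix such a solution and put $X=1-w_Y$. Each $w_{A_\ell}$ is a translate of $X$, and in (\ref{c1}) we must have $r_\ell=A_\ell$. Consequently there are $\delta_\ell\in\Gamma$ such that
\begin{equation}\label{window}
\big(X(t+\delta_\ell)\big)_\ell\in R\qquad\text{for all }t\in\Gamma.
\end{equation}
With zero offsets all $\delta_\ell$ vanish. No word of $R$ is constant, so there is no static solution.

By (\ref{window}), the set $\{g:X(t+\delta_{i,g})=1\}$ is a residue class modulo $\pi(\alpha_i(t))$ for a unique symbol $\alpha_i(t)$, and $(\alpha_0(t),\alpha_1(t),\alpha_2(t))$ is legal. For $i\in\{1,2\}$ and $t\in\Gamma$, consider the matrix
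\[ \big(X(t+\delta_{0,g}+\delta_{i,g'})\big)_{g,g'}. \]
Row $g$ is supported on a class modulo $\pi(\alpha_i(t+\delta_{0,g}))$, and column $g'$ on a class modulo $\pi(\alpha_0(t+\delta_{i,g'}))$. Lemma \ref{rigid} gives
\[ \alpha_i(t+\delta_{0,0})=\alpha_0(t+\delta_{i,0})\qquad\text{for all }t\in\Gamma. \]
Hence $\alpha_0$ is a legal sequence on $\Gamma$, with steps $u=\delta_{1,0}-\delta_{0,0}$ and $v=\delta_{2,0}-\delta_{0,0}$. Lemma \ref{wind} gives both ``only if'' statements.

Conversely, any $X$ and $\delta_\ell$ satisfying (\ref{window}) give a solution. Take $w_{A_\ell}=w_Z=X$ and $w_{B_\ell}=w_Y=1-X$, with offset $-\delta_\ell$ for $A_\ell$ and $B_\ell$ in (\ref{c1}), and all other offsets zero.

If $\T$ has a tiling, take a legal sequence $\alpha$ on some $\Gamma$ and a real $\kappa$ outside the rational span of $\Gamma$. Define $X$ on $\Gamma+\kappa\Z$ by
\[ X(t+n\kappa)=1\iff\pi(\alpha(t))\text{ divides }n\qquad(t\in\Gamma,\ n\in\Z). \]
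If $\T$ has a periodic tiling, take instead a legal sequence $\alpha$ on $\Z$ with period $\kappa\ge1$, and define $X$ on $\Z$ by
\[ X(t)=1\iff\pi(\alpha(t))\text{ divides }\lfloor t/\kappa\rfloor. \]
In both cases (\ref{window}) holds with $\delta_{0,g}=g\kappa$, $\delta_{1,g}=u+g\kappa$ and $\delta_{2,g}=v+g\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Apply Lemma \ref{net} to the system (\ref{c1})--(\ref{c3}). All groups have more than $q$ members, so $H$ is a siphon whenever $|F|\le q$. There is no static solution, so $(F,0)$ admits no schedule and $N$ is robustly consensuable for $F$.

In case (i) the system has no solution. No $(F,\tau)$ with $|F|\le q$ admits a schedule, and Theorem \ref{criterion} applies.

In case (ii) there is a solution on $\Z$, hence a schedule for $(K,\tau)$ with integer delays. Rescaling time gives one for $(K,h\tau)$. These delays are commensurate, so robust consensus fails by Theorem \ref{criterion}.

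In case (iii), a schedule with $|F|\le q$ and commensurate delays would give a static solution or, after rescaling, a solution on $\Z$. Neither exists. On the other hand, the system has a solution on some $\Gamma$, so $(K,\tau)$ admits a schedule for some $\tau$. Theorem \ref{criterion} and Corollary \ref{generic} complete the proof.
\end{proof}

\section{Examples with few faulty agents}
We next determine how many faults are needed for constant delays to matter.

\begin{prop}\label{two}
If $|F|\le2$, then for every realization and every $\tau$, robust consensus, uniform robust consensus and robust consensuability are equivalent.
\end{prop}
\begin{proof}
A constant schedule is a schedule for all delays, and by (\ref{drift}) it defeats robust consensus with constant inputs. By Theorem \ref{criterion}, it remains to turn any schedule into a constant one. Each requirement (\ref{block}) involves a non-empty set $I\cap F$ and a sign. If $|F|\le1$, any requirement already forces the schedule to be constant; with no requirements, any constant will do.

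Let $F=\{1,2\}$. If neither $w_1$ nor $w_2$ is constant, every requirement involves both agents, and opposite constants satisfy them all. If, say, $w_1$ is constant, each requirement not met by agent $1$ forces $w_2$ to be constant with the right sign. We may then replace $w_2$ by $w_2(0)$.
\end{proof}

In particular, the $3\times3$ grid of \cite{source} withstands any single malicious agent under all constant delays, although it is shown there to fail against a Byzantine one.

The bound of two is sharp. Take three variables and impose, on each pair, the two conditions ``at least one is $1$'' and ``at least one is $0$''. There is no static solution, since two of the variables must agree. There is a solution on $\Z$: take $w_k(t)=t\bmod2$, with offsets $0$ and $1$ in each condition. Lemma \ref{net} yields a net that tolerates any three faults without delays, and loses robust consensus with delays in $\{0,h\}$ for every $h>0$.

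For uniform robust consensus, undecidability does require the number of faults to grow. For fixed $|F|$ there are finitely many possible conditions, so a timing system is described by their multiplicities. Adding conditions preserves unsolvability, and by Dickson's lemma there are finitely many minimal unsolvable systems. Each pair $S_+,S_-$ defines a timing system with one condition per member, solvable exactly when the pair has a schedule for some delays. Comparison with a finite list therefore decides uniform robust consensus for all delays, for each fixed $q$. By Corollary \ref{undec}, these lists cannot be computed from $q$.

\section{Comparison with earlier results on delays}
The idea of using delays to turn an oscillating broadcast into conflicting messages appears in the work of Dibaji and Ishii \cite{dibaji} on asynchronous sorting protocols. With bounded time-varying delays and $q$ malicious agents, they show that $(2q+1)$-robustness of the graph suffices and that $2q$-robustness does not. Their counterexample makes the malicious agents appear stationary at different values to different neighbours. Multi-hop extensions are given in \cite{yuan}. Constant delays do not permit that attack, since every receiver sees a translate of the same signal. The attacks considered here exploit the relative phases of several faulty agents.

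Computational hardness is known for other delay problems. For instance, robust stability of linear systems with several uncertain delays is NP-hard \cite{toker}. The use of Kronecker's theorem, and the role of rationally independent delays as the worst case, are familiar from the strong stability of difference equations \cite{hale}. The limiting argument in Theorem \ref{criterion} extends the one in \cite{source}.

Our reduction belongs to the tradition of encoding Wang tiles by rigid systems of translation equations, as in Greenfeld and Tao \cite{gt}. There the translations are specified by the instance. A Petri Net specifies none, and can only impose monotone conditions on binary signals. Lemmas \ref{rigid} and \ref{encode} force a planar geometry to emerge from whatever offsets the attacker selects. Lemma \ref{net} uses the freedom of joint-agent interactions to express arbitrary monotone conditions; we do not claim undecidability for ARC-P with a single sorting filter per agent.

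\section{Conclusions}
Under constant link delays, uniform robust consensus with joint-agent interactions is characterized by the healthy agents forming a siphon and by the absence of schedules. It depends neither on the realization nor on the delays between healthy agents. The controlled-siphon test remains exact for up to two faults and can fail for three. When the number of faults is unrestricted, no computable test on the Petri Net characterizes robustness for all constant delays.

Two questions remain. For a fixed incommensurate $\tau$, Theorem \ref{criterion} shows that a schedule allows agreement to be postponed arbitrarily long, but does not say when it can be prevented altogether. Also, unlike the sinusoid of the Introduction, the attacks behind Theorem \ref{main} use increasingly steep transitions. We do not know whether the problem remains undecidable for Lipschitz inputs.

\end{document}
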